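\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One Blue Agent Suffices: A Short Hardness Proof for\\ Single-Peaked Jump Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Single-Peaked Jump Schelling Game, red and blue agents live on the nodes of a graph and move to empty nodes, seeking a neighborhood in which their own color has an ideal share $\Lambda$. Friedrich, Lenzner, Molitor, and Seifert proved that, for every fixed rational $\Lambda\in(0,1)$, it is NP-hard to decide whether improving jumps can lead from a given placement to an equilibrium.

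We give a short, self-contained proof of this theorem. It uses a single blue agent, no gadget for holding agents in place, and one construction for every fixed real $\Lambda\in(0,1)$. The key is that on a connected regular graph of large enough degree, with one blue agent and enough red agents, a placement is stable exactly if the nodes without a red agent form an independent set. The same argument shows that, for every fixed peak, it is NP-hard to decide whether an equilibrium exists at all. This confirms the part of a conjecture of Friedrich et al.\ that concerns jump games.
\end{abstract}

\section{Introduction}

Residential segregation can arise even if no resident asks for it. This is the lesson of the model of \citet{Schelling71}, in which agents of two types relocate depending on who lives next to them. Schelling games recast this process as a strategic game on a graph. In most of them, an agent never objects to further neighbors of her own type. The single-peaked variants of \citet{BBLM22} and \citet{FLMS23} instead describe agents who are happiest in a mixed neighborhood.

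If such agents relocate by jumping to empty nodes, they may keep moving forever. It is therefore natural to ask whether some sequence of improving jumps takes them from their current placement to a stable one. The main complexity result of \citet[Theorem~5.11]{FLMS23} says that this question is NP-hard for every fixed rational peak. We give a simpler proof of this result.

\paragraph{Model.}
We use the model of \citet{FLMS23}. A \emph{game} $(G,r,b,\Lambda)$ consists of a connected undirected graph $G=(V,E)$, a number $r$ of red agents, a number $b$ of blue agents with $1\le b\le r$, and a \emph{peak} $\Lambda\in(0,1)$. A \emph{strategy profile} $\sigma$ places the agents on distinct nodes and leaves $e=|V|-r-b\ge1$ nodes \emph{empty}. A graph is \emph{$\delta$-regular} if all its nodes have degree $\delta$.

Consider an agent $i$ together with all agents adjacent to her, and let $f_i(\sigma)$ be the fraction of this group that has her color. Thus $i$ counts herself, and empty nodes are ignored. Her \emph{utility} is $p(f_i(\sigma))$, where $p$ is any function on $[0,1]$ that has $p(0)=0$, is strictly increasing on $[0,\Lambda]$, and satisfies $p(x)=p\bigl(\frac{\Lambda(1-x)}{1-\Lambda}\bigr)$ for $x\in[\Lambda,1]$. Since $\Lambda$ always lies between $x$ and $\frac{\Lambda(1-x)}{1-\Lambda}$, we have for all $x\in[0,1]$ that
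\begin{equation}\label{eq:fold}
p(x)=p(\hat x),\qquad\text{where}\quad \hat x=\min\Bigl\{x,\ \frac{\Lambda(1-x)}{1-\Lambda}\Bigr\}\in[0,\Lambda].
\end{equation}
In particular, $p(1)=0$, and $p$ is positive on $(0,1)$.

In a \emph{jump}, one agent moves to an empty node. The jump is \emph{improving} if it strictly increases her utility. A profile without improving jumps is a \emph{Nash Equilibrium} (NE). A profile can be reached from $\sigma_0$ through \emph{improving response dynamics} (IRDs) if it results from $\sigma_0$ by a finite sequence of improving jumps.

\paragraph{Related Work.}
Schelling games with monotone utilities were studied by \citet{CLM18} and \citet{A21}. The latter show that equilibrium existence is NP-hard to decide if some agents are \emph{stubborn}, i.e., unable to move. \citet{KBFN22} obtain this hardness without stubborn agents. For jump games in which agents maximize the fraction of other-type neighbors, \citet{NSV23} reduce \textsc{Independent Set} to equilibrium existence, again with stubborn agents. We start from the same problem, but use a different encoding. Hardness of reaching a stable state through deviations is also known for hedonic games \citep{BBW22}.

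The single-peaked utilities considered here were introduced by \citet{BBLM22} for games in which agents swap locations. Closest to our work is \citet{FLMS23}, whose reduction from \textsc{Double 4-SAT} is the only earlier proof of the theorem that we know of. They also conjecture that, for every peak, equilibrium existence is NP-hard to decide in both the jump and the swap version.

Two further results of theirs are the starting point of our argument. First, they obtain a NE from any independent set of size $b+e$ (their Theorem~3.2), building on an idea of \citet{BBLM22}. Second, they show that for $\Lambda\ge\frac12$ two red agents chase one blue agent forever on a ring of five nodes (their Theorem~2.1 and Corollary~3.1). We borrow both ideas, and prove everything that we need about the game from the definitions.

\paragraph{Our Contribution.}
We observe that these two ideas complement each other exactly. Take a connected $\delta$-regular graph with $\delta+1\ge2/\Lambda$, one blue agent, and at least $\delta$ red agents. Then either the nodes without a red agent are independent and the profile is stable, or a step of the chase is available (Lemma~\ref{lem:char}).

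A direct reduction from \textsc{Independent Set} now shows that reachability of a NE through IRDs is NP-hard to decide (Theorem~\ref{thm:main}). This gives the theorem of Friedrich et al.\ in full. It also covers irrational peaks, and it holds already for regular graphs and $b=1$.

Our no-instances have no NE at all, so the conjectured hardness of equilibrium existence in jump games follows as well (Corollary~\ref{cor:exist}). For $\Lambda\ge\frac12$, existence is hard even on $3$-regular planar graphs (Corollary~\ref{cor:planar}). We do not address the swap version.

\section{Existence of Equilibria}

In this section we describe the equilibria of games with $b=1$ on regular graphs. Utilities in such games are easy to read off. A red agent has positive utility if she is adjacent to the blue agent, and utility $0$ otherwise. The blue agent has utility $p\bigl(\frac1{j+1}\bigr)$ if she has $j$ red neighbors.

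For a profile $\sigma$, let $S(\sigma)$ be the set of nodes that hold no red agent. It consists of the node of the blue agent and all empty nodes.

\begin{lemma}\label{lem:char}
Let $(G,r,1,\Lambda)$ be a game on a connected $\delta$-regular graph with $\delta+1\ge2/\Lambda$ and $r\ge\delta$. A strategy profile $\sigma$ is a NE if and only if $S(\sigma)$ is an independent set of $G$.
\end{lemma}

\begin{proof}
Write $S=S(\sigma)$, and let $v\in S$ be the node of the blue agent.

Suppose that $S$ is independent. Then all $\delta$ neighbors of every node in $S$ hold red agents. A red agent would get utility $0$ on every empty node. The blue agent would get $p\bigl(\frac1{\delta+1}\bigr)$, which she already has. So $\sigma$ is a NE.

Now suppose that $S$ is not independent. We find an improving jump.

\emph{Case 1: $v$ has an empty neighbor.} Then at most $\delta-1<r$ red agents are adjacent to $v$. Hence some red agent has utility $0$, and she improves by jumping to an empty neighbor of $v$.

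\emph{Case 2: $v$ has no empty neighbor.} Then the blue agent has utility $p\bigl(\frac1{\delta+1}\bigr)$. The subgraph induced by $S$ has a component $K$ with at least two nodes, and $v\notin K$. As $G$ is connected, some $u\in K$ has a neighbor outside $K$, and this neighbor holds a red agent. The node $u$ also has a neighbor in $K$. So $u$ is an empty node with $j$ red neighbors, where $1\le j<\delta$. For $x=\frac1{j+1}\le\frac12$ we get
\[
x>\frac1{\delta+1}
\qquad\text{and}\qquad
\frac{\Lambda(1-x)}{1-\Lambda}>\frac\Lambda2\ge\frac1{\delta+1}.
\]
Thus $\frac1{\delta+1}<\hat x\le\Lambda$, and \eqref{eq:fold} gives $p(x)>p\bigl(\frac1{\delta+1}\bigr)$. The blue agent improves by jumping to $u$.
\end{proof}

\section{Computational Complexity}

We first prove that reachability of a NE is hard to decide, and then turn to equilibrium existence. Throughout, $\Lambda\in(0,1)$ is a fixed real number.

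\subsection{Finding Equilibria via Improving Response Dynamics}

We reduce from the following problem. It is \textsc{Clique} in the complement graph, and hence NP-complete \citep{Karp72}.

\begin{definition}[\textsc{Independent Set}]
Given a graph $H=(W,F)$ and an integer $k$ with $1\le k\le|W|$, decide whether $H$ has an independent set of size $k$.
\end{definition}

Adding an isolated node to $H$ and raising $k$ by one does not change the answer. We do this $|W|+\lceil2/\Lambda\rceil$ times and call the resulting instance $(H,k)$ again, with $H=(W,F)$. It satisfies
\begin{equation}\label{eq:pad}
2/\Lambda\le k\le|W|,\qquad\text{and every set of $k$ nodes of $H$ contains an isolated node of $H$.}
\end{equation}

To apply Lemma~\ref{lem:char}, we need a regular graph. We use a classical doubling of $H$, its switching graph \citep[see][Chapter~11]{GR01}, and add an edge between the two copies of each node. To make an equilibrium easy to reach, we start with all empty nodes next to the blue agent.

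\begin{definition}\label{def:game}
Let $(H,k)$ satisfy \eqref{eq:pad}, and fix an isolated node $z$ of $H$. The game $\Gamma=(G,r,1,\Lambda)$ and its initial profile $\sigma_0$ are as follows.
\begin{itemize}
\item The graph $G$ consists of two copies of $H$, on the \emph{sides} $W_1=\{w_1\mid w\in W\}$ and $W_2=\{w_2\mid w\in W\}$. In addition, $u_1$ is adjacent to $w_2$ whenever $\{u,w\}\notin F$. This includes the case $u=w$.
\item There are $r=2|W|-k$ red agents and one blue agent, so $e=k-1\ge1$.
\item In $\sigma_0$, the blue agent is on $z_1$, an arbitrary set of $k-1$ nodes of $W_2$ is empty, and all other nodes hold red agents.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Fix any $\Lambda\in(0,1)$. Given a game $(G,r,b,\Lambda)$ and a strategy profile $\sigma_0$, deciding whether a NE can be reached from $\sigma_0$ through IRDs is NP-hard. This holds even if $G$ is regular and $b=1$.
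\end{theorem}

\begin{proof}
The padding and the construction in Definition~\ref{def:game} take polynomial time, since they depend on $\Lambda$ only through the constant $\lceil2/\Lambda\rceil$.

Every node of $G$ is adjacent to exactly one copy of each $w\in W$, so $G$ is $\delta$-regular with $\delta=|W|$. A copy of an isolated node of $H$ is adjacent to precisely the nodes of the opposite side. Applied to $z_1$ and $z_2$, this shows that $G$ is connected. By \eqref{eq:pad}, we have $\delta\ge2/\Lambda$ and $r\ge\delta$. Hence Lemma~\ref{lem:char} applies to $\Gamma$. We show that the following statements are equivalent.
\begin{enumerate}
\item[(a)] $H$ has an independent set of size $k$.
\item[(b)] A NE of $\Gamma$ can be reached from $\sigma_0$ through IRDs.
\item[(c)] $\Gamma$ has a NE.
\end{enumerate}

(a)$\Rightarrow$(b). Let $I$ be an independent set of size $k$ in $H$. We may assume $z\in I$, since otherwise any member of $I$ can be replaced by $z$. The $k-1$ red agents on the nodes $w_1$ with $w\in I\setminus\{z\}$ are not adjacent to the blue agent, whereas the $k-1$ empty nodes of $\sigma_0$ are. Let these agents jump to these nodes, one at a time. Each jump raises the utility of the moving agent from $0$ to a positive value. In the final profile $\sigma$, the set $S(\sigma)=\{w_1\mid w\in I\}$ is independent. So $\sigma$ is a NE by Lemma~\ref{lem:char}.

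(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let $\sigma$ be a NE. By Lemma~\ref{lem:char}, the set $S(\sigma)$ is independent, and it has $2|W|-r=k$ nodes. The two copies of any node are adjacent, so $S(\sigma)$ consists of copies of $k$ distinct nodes of $H$. By \eqref{eq:pad}, one of these nodes is isolated in $H$, and its copy in $S(\sigma)$ is adjacent to the whole opposite side. Therefore $S(\sigma)$ lies within one side. This side induces a copy of $H$, which proves (a).
\end{proof}

\subsection{Deciding the Existence of Equilibria}

The proof of Theorem~\ref{thm:main} also settles the jump version of the conjecture in \citet[Section~6.3]{FLMS23}.

\begin{corollary}\label{cor:exist}
For every fixed $\Lambda\in(0,1)$, deciding whether a game $(G,r,b,\Lambda)$ has a NE is NP-hard, even if $G$ is regular and $b=1$. For rational $\Lambda$, the problem is NP-complete.
\end{corollary}

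\begin{proof}
Hardness follows from the equivalence of (a) and (c) above. By \eqref{eq:fold}, we have $p(x)<p(y)$ exactly if $\hat x<\hat y$. For rational $\Lambda$, we can thus check all jumps from a given profile in polynomial time.
\end{proof}

For peaks of at least $\frac12$, Lemma~\ref{lem:char} already applies to degree three.

\begin{corollary}\label{cor:planar}
For every fixed $\Lambda\in[\frac12,1)$, deciding whether a game has a NE is NP-hard on $3$-regular planar graphs, even if $b=1$.
\end{corollary}

\begin{proof}
\citet{Mohar01} proved that minimum vertex cover is NP-hard on $2$-connected $3$-regular planar graphs. Equivalently, it is NP-hard to decide whether such a graph $G=(V,E)$ has an independent set of size $k$. The answer is yes for $k=1$ and no for $k>|V|-3$, so assume $2\le k\le|V|-3$. The game $(G,|V|-k,1,\Lambda)$ has $e=k-1\ge1$, $r\ge3=\delta$, and $\delta+1=4\ge2/\Lambda$. By Lemma~\ref{lem:char}, it has a NE exactly if $G$ has an independent set of size $k$.
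\end{proof}

\section{Discussion and Future Work}

For every fixed peak, a single minority agent is enough to make both reachability and existence of equilibria NP-hard to decide.

\subsection{Comparison with the Original Reduction}

\citet{FLMS23} encode a truth assignment by the positions of mobile red agents on literal nodes, and use clause nodes and auxiliary nodes to keep these agents moving unless the formula is satisfied. The utilities at all these nodes are set by a large block of further agents, attached in numbers that depend on the numerator and the denominator of $\Lambda$. Their proof must order four nearby utility values and rule out three kinds of unintended equilibria. It must also show that no agent ever leaves the block. This takes a case analysis over her color, her target, and the position of the peak, and a suitable representation of $\Lambda$ as a fraction.

We encode the solution by the nodes that the red agents leave free. Lemma~\ref{lem:char} covers every profile, so no agent has to be held in place and no invariant of the dynamics has to be maintained. Nothing is tuned to the peak either: it enters the hardness proof only through the bound $\delta+1\ge2/\Lambda$.

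\subsection{Directions for Future Work}

The instances of Friedrich et al.\ contain many agents of both colors. This is not part of their theorem, and our reduction does not share this feature. It would be interesting to know whether equilibrium existence stays hard for $r=b$. The swap version of their conjecture also needs another idea, because our encoding relies on empty nodes. Finally, our yes-instances reach a NE after only $e$ jumps. We do not know whether polynomially many jumps always suffice when a NE is reachable, or whether the reachability problem lies in NP.

\end{document}
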